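\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\I}{\operatorname{Im}}
\newcommand{\T}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\head}[1]{\vskip 0.4cm\noindent{\bf #1}}
\newcommand{\pf}[1]{\vskip 0.2cm\noindent{\it #1}}
\newcommand{\done}{\hfill$\square$\vskip 0.3cm}

\begin{document}
\title{ON THE AMOUNT OF INDEPENDENCE NEEDED FOR UNIVERSALITY
OF THE SMOOTHED EIGENVALUE DENSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real sample covariance matrices built from $N\times m$ standard Gaussian variables, $m/N\to\phi>0$, any $k$ of which are independent. The eigenvalue density is smoothed by the Cauchy kernel of width $N^{-\alpha}$, $0<\alpha<1$, at a point $\lambda$ of the bulk $(\lambda_-,\lambda_+)$. It converges to the Marchenko--Pastur density for all such ensembles if and only if $k/N^\alpha\to\infty$. Its universal Gaussian fluctuations have a higher threshold, $k\sim4(1-\alpha)\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}\,N^\alpha\log N$, with sharp constant. The lower bounds come from exactly $k$-wise independent ensembles with deformed spectra.
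\end{abstract}

Since the work of Wigner \cite{W} and Dyson \cite{D}, spectral fluctuations of large random matrices have been expected to forget almost everything about the law of the entries. One of the simplest quantities on which this can be tested is the eigenvalue density smoothed over a window that is short but still contains many eigenvalues. This is the mesoscopic regime.

Let $X$ be a real random $N\times m$ matrix with $m/N\to\phi\in(0,\infty)$, and put $H=N^{-1}XX^T$. For $0<\alpha<1$ the smoothed density is
\[
R_N^{(\alpha)}(\lambda)=N^{-1}\I\T(H-\lambda-\ii N^{-\alpha})^{-1}. \tag{1}
\]
We write
\[
\lambda_\pm=(1\pm\sqrt\phi)^2,\qquad
w(\lambda)=\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)},\qquad
\varrho(\lambda)=\frac{w(\lambda)}{2\pi\lambda},
\]
so that $\varrho$ is the Marchenko--Pastur density \cite{MP}. A point $\lambda\in(\lambda_-,\lambda_+)$ is fixed throughout.

Boutet de Monvel and Khorunzhy \cite{BK} stated two theorems for the Wishart ensemble, in which the entries of $X$ are independent standard Gaussian variables. The first is that (1) tends to $\pi\varrho(\lambda)$ with probability 1. The second is that for fixed real $\tau_1,\dots,\tau_r$ the variables
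\[
\gamma_N(\tau_i)=N^{1-\alpha}\bigl[R_N^{(\alpha)}(\lambda+\tau_iN^{-\alpha})-\E R_N^{(\alpha)}(\lambda+\tau_iN^{-\alpha})\bigr] \tag{2}
\]
converge jointly to centred Gaussian variables with covariance
\[
C(\tau_i,\tau_j)=\frac{4-(\tau_i-\tau_j)^2}{[4+(\tau_i-\tau_j)^2]^2}. \tag{3}
\]
The covariance is the same for Wigner matrices, and in \cite{BK} this was read as insensitivity of the fluctuations to dependence among the matrix elements.

Our aim is to find how much dependence these two theorems can bear. We call the ensemble {\it $k$-independent} if any $k$ distinct entries of $X$ are independent standard Gaussian variables. Nothing else is assumed about the joint law.

\head{Theorem 1.} {\it Let $0<\alpha<1$. If $k_N/N^\alpha\to\infty$, then for every sequence of $k_N$-independent ensembles on a common probability space,
$R_N^{(\alpha)}(\lambda)\to\pi\varrho(\lambda)$ with probability 1. If $k_N/N^\alpha$ does not tend to infinity, there is a sequence of $k_N$-independent ensembles for which $R_N^{(\alpha)}(\lambda)$ does not converge in probability to any constant.}

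\head{Theorem 2.} {\it Let $0<\alpha<1$ and suppose that
\[
\frac{k_N}{4\,w(\lambda)\,N^\alpha\log N}\to\kappa\in(0,\infty]. \tag{4}
\]

(a) If $\kappa>1-\alpha$, then for every sequence of $k_N$-independent ensembles the vector (2) converges in distribution to the centred Gaussian vector with covariance (3).

(b) Let $\kappa\le1-\alpha$ and $\ep>0$, and write $R_N=R_N^{(\alpha)}(\lambda)$. For every sequence of $k_N$-independent ensembles,
$N^{\kappa-\ep}|R_N-\E R_N|\to0$ in probability. For some such sequence,
$N^{\kappa+\ep}|R_N-\E R_N|\to\infty$ in probability.

In particular, if $\kappa<1-\alpha$, there are $k_N$-independent ensembles with $|\gamma_N(0)|\to\infty$ in probability.}

\head{Theorem 3.} {\it Let $N^\delta\le k\le N^{1-\delta}$ with fixed $\delta>0$. There are constants $c,C>0$ such that the following holds for every fixed $B$ and all large $N$. There is a $k$-independent ensemble in which, with probability $1-O(1/N)$, at least $cN/k$ eigenvalues of $H$ lie in one interval of length $N^{-B}$, at distance at most $N^{-1}\log N$ from $\lambda$. On the other hand, in every $k$-independent ensemble the expected number of eigenvalues in $[\lambda-1/k,\lambda+1/k]$ is at most $CN/k$.}

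\vskip 0.3cm
{\it Remark.} Take $k=\lceil N^{\alpha_0}\rceil$ in Theorem 3, with $\alpha_0<1$ as close to 1 as we like. The resulting ensemble obeys both theorems of \cite{BK} for every $\alpha<\alpha_0$. Yet it has an almost degenerate level of multiplicity of order $N^{1-\alpha_0}$, and (1) tends to infinity in probability for every $\alpha\in(\alpha_0,1)$.
\vskip 0.3cm

Let us place these results among earlier ones. For independent entries, the mesoscopic central limit theorem is known for all $\alpha<1$; see He and Knowles \cite{HK} for Wigner matrices, and Li, Schnelli and Xu \cite{LSX} for sample covariance matrices. Erd\H{o}s and Lee \cite{EL} treat matrices with correlated entries. The hypothesis used here is of a different kind, since it leaves the dependence within sets of more than $k$ entries unrestricted.

Limited independence was studied for random graphs by Alon and Nussboim \cite{AN}. The closest spectral result known to us is that of Soloveychik, Xiang and Tarokh \cite{SXT}: for $r$ at most of order $\log N$, symmetric sign matrices with $2r$-wise independent entries are, with high probability, within Kolmogorov distance $1/r$ of the semicircle law. That is a sufficient condition, and it concerns windows longer than all those in (1). Chen and Li \cite{CL} consider eigenvalue tests under bounded independence after noise has been added to the matrix. Buhai, Hsieh, Jain and Kothari \cite{BHJK} give two rotationally invariant non-Gaussian ensembles that are separated by the top eigenvalue but are almost indistinguishable by polynomials of low degree. We know of no earlier determination of either threshold in Theorems 1 and 2.

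Our examples use the rotational invariance of the Gaussian law, and we make no claim about entries $\pm1$. We also do not decide whether the central limit theorem holds at the critical value $\kappa=1-\alpha$.

The method is as follows. A polynomial of degree $d$ approximates the kernel in (1) with an error of about $\exp(-dN^{-\alpha}/w)$, and the variance of its trace involves $4d$ entries at a time. Comparing this error with $N^{\alpha-1}$ gives the constant in (4) and leads to the positive statements.

The main work is the converse. We start from a Wishart matrix and select disjoint groups of $j$ eigenvalues, each close to a level set of a Chebyshev polynomial. We then vary the constant term of the polynomial whose zeros form the group. This moves the spectrum but fixes its first $j-1$ power sums. Such uses of Chebyshev nodes are classical in the moment problem; see \cite{KV} for one in spectrum estimation. If the variation has mean zero, all moments of $X$ of degree less than $4j$ remain Gaussian.

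This is not yet $k$-independence, which constrains polynomials of every degree. We show that, by invariance, the remaining constraints are almost satisfied as soon as $4j\ge(1+\ep)k$. The last small error is removed by mixing in a correcting measure. That idea is due to Alon, Goldreich and Mansour \cite{AGM}; see \cite{RX} for larger alphabets and \cite{OZ} for its combination with hypercontractivity. Fourier analysis is also used in \cite{HKK} to pass from low-degree information to total variation.

\vskip 0.3cm
We turn to the proofs. Put $\eta=N^{-\alpha}$ and $n=\min(N,m)$. Let $x_1,\dots,x_n$ be the $n$ largest eigenvalues of $H$, and let $S(z)=\sum_i(x_i-z)^{-1}$. The other eigenvalues vanish and add a nonrandom $O(\eta)$ to (1). The symbols $\PP_0,\E_0$ refer to the Wishart ensemble, $\|\cdot\|_s$ is the norm of $L^s(\PP_0)$, and $|X|$ is the Hilbert--Schmidt norm. The positive constants $c,C$ may depend on all fixed parameters, and $N$ is always large.

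An event is {\it overwhelming} if its probability is $1-O(N^{-B})$ for every $B$. We write $Y\prec a$, or $Y=O_\prec(a)$, if $\{|Y|\le N^\ep a\}$ is overwhelming under $\PP_0$ for every $\ep>0$. All variables to which this is applied have polynomially bounded moments, so such bounds pass to moments.

Two known facts are used. Let $w_N,\varrho_N$ be $w,\varrho$ with $m/N$ in place of $\phi$, and let $g_N(z)=\int\varrho_N(x)(x-z)^{-1}dx$. Fix $\delta>0$ and a compact interval $\Delta\subset(\lambda_-,\lambda_+)$. By \cite[Theorems 2.4 and 2.10]{BEKYY},
\[
\#\{i:x_i\in\Delta'\}-N\int_{\Delta'}\varrho_N\prec1,\qquad
S(z)-Ng_N(z)\prec|\I z|^{-1}, \tag{5}
\]
simultaneously for all intervals $\Delta'\subset\Delta$ and all $z$ with $\operatorname{Re}z\in\Delta$ and $N^{-1+\delta}\le|\I z|\le1$. Next, by \cite[Theorem II.13]{DS}, the singular values of an $a\times b$ matrix of independent standard Gaussian variables, $a\ge b$, lie in
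\[
[\sqrt a-\sqrt b-s,\ \sqrt a+\sqrt b+s] \tag{6}
\]
with probability at least $1-2e^{-s^2/2}$.

We need the Wishart central limit theorem with convergence of moments. The result is not new, and we recall the standard proof by loop equations (cf. \cite{J}).

\head{Lemma 1.} {\it Under $\PP_0$, all joint moments of (2) converge to those of the centred Gaussian vector with covariance (3).}

\pf{Proof.} With $\nu=|m-N|$, the density of the $x_i$ is proportional to
$\prod_{i<l}|x_i-x_l|\prod_ix_i^{(\nu-1)/2}e^{-Nx_i/2}$. Integration by parts along the field $x/(x-z)$ gives
\[
\E_0\bigl[\bigl(zS^2+zS'+(Nz-\nu+1)S+Nn\bigr)\Phi\bigr]
=2\,\E_0\sum_i\frac{x_i}{x_i-z}\,\frac{\partial\Phi}{\partial x_i}.
\]
Let $z,z_1,\dots,z_p$ be of the form $\lambda+\tau\eta\pm\ii\eta$. Put $s=\eta(S-\E_0S)$ and $\Phi=\prod_ls(z_l)$, and let $\Phi_l$ be this product without its $l$-th factor. Subtract $\E_0\Phi$ times the same identity for the function 1. By (5) and Cauchy's formula,
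\[
\frac{2z\E_0S+Nz-\nu+1}{\eta}\,\E_0[s(z)\Phi]
=-2\eta\sum_l\E_0\Bigl[\Phi_l\,\frac{\partial}{\partial z_l}\frac{zS(z)-z_lS(z_l)}{z-z_l}\Bigr]+O_\prec(\eta^{-2}).
\]
Put $\ep_N=\eta+(N\eta)^{-1}$, and let $\pm$ be the sign of $\I z$. Since $zg_N^2+(z-\nu/N)g_N+n/N=0$, the numerator on the left is $N(\pm\ii w_N(\lambda)+O_\prec(\ep_N))$. Up to $O_\prec(N\eta^{-2}\ep_N)$, the derivative on the right is $\pm\ii Nw_N(\lambda)(z-z_l)^{-2}$ if $z,z_l$ lie in opposite half-planes, and zero otherwise. Hence
\[
\E_0[s(z)\Phi]=-\sum_{l:\ \I z\,\I z_l<0}\frac{2\eta^2}{(z-z_l)^2}\,\E_0\Phi_l+o(1).
\]
This is Wick's recursion. Since $\gamma_N(\tau)=\I s(\lambda+\tau\eta+\ii\eta)$, the limiting covariance is $-\operatorname{Re}(\tau_i-\tau_j+2\ii)^{-2}$, which is (3). \done

Now we prepare the positive statements. Fix a compact interval $I=[I_-,I_+]$ containing $[\lambda_-,\lambda_+]$ in its interior, and let $\Omega$ be the event that all $x_i$ lie in $I$. Put $w_I=\sqrt{(I_+-\lambda)(\lambda-I_-)}$ and $L=\lceil\log^2N\rceil$. Let $\Delta\subset(\lambda_-,\lambda_+)$ be a compact interval with $\lambda$ in its interior.

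Two observations will be used without further mention. First, if $p$ is a polynomial, then $\sum_ip(x_i)$ is a polynomial of degree $2\deg p$ in the entries. A polynomial of degree at most $k$ in the entries has the same expectation in all $k$-independent ensembles. Second, if $\deg p=o(N)$ and $|p|\le N^C$ on $I$, then $|p(x)|\le N^C(C+C|x|)^{\deg p}$ on the line. By (6), the complement of $\Omega$ then contributes $O(e^{-cN})$ to each fixed $\PP_0$-moment of $\sum_ip(x_i)$.

Given a polynomial $Q$ with $Q(z)\ne0$, define the polynomial
\[
\Pi_z(x)=\frac1{x-z}\Bigl(1-\frac{Q(x)}{Q(z)}\Bigr). \tag{7}
\]
Let $T_d$ be the Chebyshev polynomial of degree $d$ transplanted to $I$. Then $|T_d|\le1$ on $I$ and $|T_d'|\le Cd$ on $\Delta$. The representation $T_d=\cos d\theta$ gives, for fixed $\tau$,
\[
|T_d(\lambda+\tau h+\ii h)|\ge\sinh\bigl((1+O(h))\,dh/w_I\bigr),\qquad h\downarrow0. \tag{8}
\]

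\head{Lemma 2.} {\it Let $k\ge N^\delta$. In every $k$-independent ensemble $\Omega$ is overwhelming, and
$\E\,\#\{i:|x_i-\lambda|\le h\}\le CNh$ for all $h\ge\max(1/k,N^{-1+\delta})$.}

\pf{Proof.} Let $y$ map $I$ affinely onto $[-1,1]$. By (6),
\[
\PP(\Omega^c)\le\E\sum_iy(x_i)^{2L}=\E_0\sum_iy(x_i)^{2L}\le Ne^{-cL}+e^{-cN}.
\]
For the second claim we may assume that $C_1/k\le h\le c_1$, with $C_1$ large and $c_1$ small. Take $z=\lambda+\ii h$ and $Q=T_d$, where $d=\lceil C/h\rceil$ is such that $|Q(z)|\ge2$. The polynomial $p=h^2|\Pi_z|^2$ is nonnegative on the line. It is at least $1/8$ for $|x-\lambda|\le h$, and at most $3h^2|x-z|^{-2}$ on $I$. Since $4d\le k$, estimate (5) gives
$\E\sum_ip(x_i)\le3h\,\E_0\I S(z)+o(1)\le CNh$. \done

\pf{Proof of the first statement of Theorem 1.} Take $z=\lambda+\ii\eta$ and $Q=T_d$, where $d=\lceil K/\eta\rceil$ and $K$ is a large constant. Put
\[
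p=\eta^2|\Pi_z|^2,\qquad Y=(N\eta)^{-1}\sum_ip(x_i).
\]
By (7) and (8), on $\Omega$ the ratio of $Y$ to $N^{-1}\I S(z)$ is $1+O(e^{-cK})$, with constants independent of $K$. In particular $\E_0Y=\pi\varrho(\lambda)+O(e^{-cK})+o(1)$.

For fixed $K$, the polynomial $p$ is $O(\eta^2)$ on $I\setminus\Delta$, and its maximum and total variation on $\Delta$ are bounded. So (5) gives $Y-\E_0Y\prec\eta+(N\eta)^{-1}$. Hence $\E_0|Y-\E_0Y|^{2s}\le N^{-2}$ for some fixed integer $s$. Since $8sd\le k_N$ for large $N$, the same bound holds in the given ensemble. By the Borel--Cantelli lemma, with probability 1 we have $Y-\E_0Y\to0$ and $\Omega$ occurs for all large $N$. It remains to let $K\to\infty$. \done

\pf{Proof of Theorem 2(a) and of the upper bound in 2(b).} By decreasing $k_N$ we may assume $\kappa<\infty$. Fix $0<b<\kappa$ and choose $I$ so that $bw_I<\kappa w(\lambda)$. Let $z=\lambda+\tau\eta+\ii\eta$. For fixed $a\in(0,b]$, use (7) with
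\[
Q(x)=T_d(x)\Bigl(1-\frac{(x-\lambda)^2}{|I|^2}\Bigr)^L,\qquad d=\lceil a\,w_IN^\alpha\log N\rceil .
\]
Then $|Q|\le1$ on $I$, $|Q|\le e^{-cL}$ on $I\setminus\Delta$, and $|Q(z)|\ge N^{a-o(1)}$. Moreover $4\deg Q\le k_N$. Put
\[
\Gamma=\eta\I S(z),\qquad\Gamma_a=\eta\sum_i\I\Pi_z(x_i).
\]
We have $\gamma_N(\tau)=\Gamma-\E\Gamma$ and
\[
\Gamma-\Gamma_a=\sum_i\I\frac{\eta\,Q(x_i)}{Q(z)(x_i-z)}. \tag{9}
\]
The function summed in (9) has maximum and total variation at most $N^{-a+o(1)}$ on $\Delta$. By (5),
\[
\Gamma-\Gamma_a-\E_0(\Gamma-\Gamma_a)\prec N^{-a}. \tag{10}
\]

In the given ensemble, Lemma 2 and a dyadic decomposition show that $\E\sum_i\eta|x_i-z|^{-1}\le CN\eta\log N$. Also $|\Gamma|\le N$ and $\E\Gamma_b^2=\E_0\Gamma_b^2\le N^C$, so the complement of $\Omega$ is negligible by the Cauchy--Schwarz inequality. Thus (9) gives
\[
\E|\Gamma-\Gamma_b|\le N^{1-\alpha-b+o(1)}. \tag{11}
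\]
The variance of $\Gamma_b$ is the same as under $\PP_0$, and is bounded by (10) and Lemma 1. Therefore $\E|R_N-\E R_N|\le CN^{\alpha-1}+N^{-b+o(1)}$. Taking $b$ close to $\kappa$ proves the upper bound in (b).

If $\kappa>1-\alpha$, take $b>1-\alpha$, so that (11) tends to zero. Fix an even integer $s$. The variance of $\Gamma_b-\Gamma_{b/s}$ is the same as under $\PP_0$, and tends to zero by (10). Hence $\gamma_N(\tau)$ differs from $\Gamma_{b/s}-\E\Gamma_{b/s}$ by $o(1)$ in $L^1$.

Take the latter variables at $\tau=\tau_1,\dots,\tau_r$. Their joint moments of order at most $s$ involve polynomials of degree at most $k_N$ in the entries. By (10) and Lemma 1, they converge to the Gaussian moments. So the vectors (2) are tight, and every limit law has the required moments of all orders less than $s$. As $s$ is arbitrary, (a) follows. \done

We come to the examples. A polynomial in $X$, or a law of $X$, is called {\it invariant} if it is preserved by all maps $X\mapsto UXV^T$ with $U,V$ orthogonal. By a {\it deformation of order $j$} we mean a measurable family of maps $X\mapsto X_t$, $-1\le t\le1$, defined for $\PP_0$-almost all $X$, with three properties.

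\vskip 0.2cm
(D1) The maps preserve $|X|$ and commute with $X\mapsto aUXV^T$ for $a>0$ and orthogonal $U,V$.

(D2) $X_t$ is obtained by keeping the singular vectors of $X$ and changing each singular value $s_i$ by at most $|t|s_i/2$.

(D3) If $F$ is an invariant polynomial of degree $D$, then $F(X_t)$ is a polynomial in $t$ of degree at most $D/(2j)$.

\head{Proposition.} {\it Fix $\delta,\ep\in(0,1)$ and $B>0$, and let $N^\delta\le k\le N^{1-\delta}$. Let $X$ have the law $\PP_0$, and let $t\in[-1,1]$ be a random variable independent of $X$. Consider a deformation of order $j$ such that either
\[
2j\ge(1+\ep)k,\qquad\text{or}\qquad 4j\ge(1+\ep)k\ \text{ and }\ \E t=0.
\]
Then, for large $N$, one can couple $X_t$ with a $k$-independent matrix $X'$ so that
$\PP(|X'-X_t|>N^{-B})\le C/N$.}
\vskip 0.3cm

The proof needs two lemmas, both under these hypotheses. Let $\mu$ be the law of $X_t$; it is invariant. Let $h_\beta$ be the orthonormal Hermite polynomials of $\PP_0$. They are indexed by arrays $\beta=(\beta_e)$ of nonnegative integers, where $e$ runs over the $Nm$ positions. Put
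\[
|\beta|=\sum_e\beta_e,\qquad a_\beta=\int h_\beta\,d\mu,\qquad D_0=2kL .
\]
Call an array {\it sparse} if it has at most $k$ nonzero elements.

\head{Lemma 3.} {\it We have $a_\beta=0$ for $0<|\beta|<(1+\ep)k$. Moreover, for some $c>0$,}
\[
\sum_{\beta\ \mathrm{sparse},\ |\beta|=D}a_\beta^2\le N^{-cD},\qquad1\le D\le D_0. \tag{12}
\]

\pf{Proof.} For a polynomial $F$, let $\bar F$ be the average of $F(UXV^T)$ over independent Haar matrices $U,V$. This averaging is an orthogonal projection in $L^2(\PP_0)$, and $\int Fd\mu=\int\bar Fd\mu$. By (D3), $\bar F(X_t)$ is constant in $t$ if $\deg F<2j$, and affine in $t$ if $\deg F<4j$. Since $X_0=X$, this proves the first claim. From now on $(1+\ep)k\le D\le D_0$.

\pf{Step 1: a bound for all coefficients.} Let $F$ be invariant of degree at most $D$, and put $F^*(X)=\sup_{|Y-X|\le1/N}|F(Y)|$. The Hermite expansion gives $\E_0|\nabla^sF|^2\le D^s\|F\|_2^2$. By Taylor's formula,
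\[
\|F^*\|_2\le\sum_{s\ge0}\frac{D^{s/2}}{N^ss!}\,\|F\|_2\le3\|F\|_2 .
\]
By (D2), $|F(X_t)|\le F^*(X)$ for $|t|\le(1+N|X|)^{-1}$. The degree of $F(X_t)$ in $t$ is at most $4L$. Chebyshev's bound on the growth of a polynomial outside an interval therefore gives
\[
|F(X_t)|\le(2+2N|X|)^{4L}F^*(X),\qquad|t|\le1 .
\]
The first factor has $L^2$ norm at most $N^{CL}$, while $D\ge N^\delta$. Hence every polynomial $F$ of degree at most $D$ satisfies
\[
\Bigl|\int F\,d\mu\Bigr|\le2^D\|\bar F\|_2 . \tag{13}
\]
Taking $F=\sum_{|\beta|=D}a_\beta h_\beta$, we get
\[
\sum_{|\beta|=D}a_\beta^2\le4^D. \tag{14}
\]

\pf{Step 2: arrays that occupy few lines.} A {\it line} is a row or a column. Fix a submatrix with at most $D$ rows and $D$ columns, and let $F=\sum a_\beta h_\beta$, summed over the $\beta$ supported in it with $|\beta|=D$. Let $U',V'$ be the corresponding principal submatrices of $U,V$.

Identify the $D$-th Wiener chaos with symmetric tensors \cite{Ja}. The map $X\mapsto UXV^T$ acts there by the $D$-th tensor power of $U\otimes V$, up to transposition. The compression of this power to tensors supported on the submatrix has norm at most $(\|U'\|\,\|V'\|)^D$. Consequently
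\[
\|\bar F\|_2^2=\E_0[F\bar F]\le\E\|U'\|^D\ \E\|V'\|^D\ \|F\|_2^2 .
\]
We have $\|U'\|\le2\max|\langle x,Uy\rangle|$, where $x,y$ run over a $1/4$-net of at most $9^D$ unit vectors. For each such pair, $\E|\langle x,Uy\rangle|^D\le(CD/N)^{D/2}$. The same applies to $V'$, so $\|\bar F\|_2^2\le(CD/N)^D\|F\|_2^2$. Since $\int Fd\mu=\|F\|_2^2$, inequality (13) yields $\|F\|_2^2\le(CD/N)^D$.

Let $v(\beta)$ be the number of lines that meet the support of $\beta$, and put $\ep'=\ep/16$. There are at most $(CN/D)^{(1-\ep')D}$ ways to choose $\lfloor(1-\ep')D\rfloor$ lines. As $D\le N^{1-\delta/2}$, we obtain
\[
\sum_{|\beta|=D,\ v(\beta)\le(1-\ep')D}a_\beta^2\le C^D(D/N)^{\ep'D}\le N^{-cD}. \tag{15}
\]

\pf{Step 3: the shape of the remaining arrays.} Call $e$ an {\it isolated double} of $\beta$ if $\beta_e=2$ and $\beta$ vanishes elsewhere on both lines through $e$. Let $\iota(\beta)$ be the number of isolated doubles.

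Suppose that $\beta$ is sparse, $|\beta|=D$, $a_\beta\ne0$ and $v(\beta)>(1-\ep')D$. Since $v(\beta)\le2k$, we have $D\le3k$. Invariance under changes of sign forces every line sum of $\beta$ to be even. The line sums add up to $2D$, and $s\le2(s-2)$ for $s\ge4$. So the line sums that are at least 4 add up to at most $4(D-v(\beta))<4\ep'D$. A nonzero element on no such line either equals 1 or is an isolated double. Thus $D\le4\ep'D+k+\iota(\beta)$, and
\[
\iota(\beta)\ge(1-\ep/4)(1+\ep)k-k\ge\ep k/2 . \tag{16}
\]

\pf{Step 4: arrays with many isolated doubles.} By (D1), under $\mu$ the norm $|X|$ has the same law as under $\PP_0$ and is independent of $X/|X|$. Checking on homogeneous polynomials, we see that
\[
\int\bigl[(|X|^2-Nm)F-\langle X,\nabla F\rangle\bigr]d\mu=0
\]
for every polynomial $F$. The monic Hermite polynomials satisfy
$(x^2-1)\mathrm{He}_b-x\,\mathrm{He}_b'=\mathrm{He}_{b+2}+b\,\mathrm{He}_b$. Writing $\beta+2e$ for $\beta$ increased by 2 at $e$, we conclude that
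\[
\sum_e\sqrt{(\beta_e+1)(\beta_e+2)}\;a_{\beta+2e}=-|\beta|\,a_\beta . \tag{17}
\]

Let $|\beta|\le3k-2$. Call $e$ {\it free} if neither of its lines meets the support of $\beta$. There are at least $cN^2$ free positions. By invariance under permutations of rows and of columns, $a_{\beta+2e}$ has the same value at all of them. The squares of the coefficients of all other terms in (17) add up to at most $CkN$. The Cauchy--Schwarz inequality gives
\[
\sum_{e\ \mathrm{free}}a_{\beta+2e}^2\le\frac{Ck}N\Bigl(a_\beta^2+\sum_{e\ \mathrm{not\ free}}a_{\beta+2e}^2\Bigr). \tag{18}
\]

Let $W(s)$ be the sum of $a_\beta^2$ over all $\beta$, sparse or not, with $|\beta|\le3k$ and $\iota(\beta)\ge s$. Sum (18) over $|\beta|\le3k-2$, $\iota(\beta)\ge s-1$. On the left, each array counted in $W(s)$ appears once for each of its isolated doubles. On the right, each array appears at most $3k+1$ times. It has at least $s-3$ isolated doubles, because adding $2e$ destroys at most two. Thus
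\[
s\,W(s)\le Ck^2N^{-1}\,W(s-3).
\]
For $s\ge\ep k/4$ this reads $W(s)\le C(k/N)W(s-3)$. Iterating and using (14), we find
\[
W(\ep k/2)\le(Ck/N)^{\lfloor\ep k/12\rfloor}\,4^{3k+1}\le N^{-ck}.
\]
Together with (15), (16) and the bound $D\le3k$ of Step 3, this proves (12). \done

Polynomials of degree above $D_0$ are handled through the Fourier transform $\hat\mu(A)=\int e^{\ii\langle A,X\rangle}d\mu$.

\head{Lemma 4.} {\it For every real $N\times m$ matrix $A$,
$|\hat\mu(A)|\le C\exp(-c\min(|A|^2,N))$.}

\pf{Proof.} A matrix of law $\mu$ can be written as $\sum_ls_lu_lv_l^T$, with $s_1\ge s_2\ge\dots$, where $(u_l)$ and $(v_l)$ are Haar orthonormal bases independent of each other and of $(s_l)$. Let $r=\lfloor n/4\rfloor$. Apply (6) to a Gaussian submatrix with sides $r$ and $\max(N,m)$, and use (D2). This gives $s_r\ge c\sqrt N$ outside an event of probability $Ce^{-cN}$. Fix such singular values. Averaging over the signs of the $u_l$ bounds the conditional Fourier transform in modulus by
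\[
\E\prod_{l\le r}|\cos(s_lu_l^TAv_l)| . \tag{19}
\]

Let $P_l$ and $P_l'$ project orthogonally to $u_1,\dots,u_{l-1}$ and to $v_1,\dots,v_{l-1}$ respectively, and put $A_l=P_lAP_l'$. The norms $|A_l|$ do not increase with $l$. A uniformly random projection of relative rank at least $3/4$ retains half the squared length of a given vector, except with probability $Ce^{-cN}$. Applying this to columns and then to rows, we get $|A_r|\ge|A|/2$, except with probability $Ce^{-cN}$.

Condition on the first $l-1$ pairs of vectors and suppose that $|A_l|\ge|A|/2$. Then $u_l,v_l$ are independent and uniform on spheres of dimension of order $N$. Since $\E|A_lv_l|^4\le3(\E|A_lv_l|^2)^2$, the Paley--Zygmund inequality gives $|A_lv_l|^2\ge c|A|^2/N$ with probability at least $1/12$. For such $v_l$ we have $s_lu_l^TAv_l=a\zeta$, where $a^2\ge c|A|^2/N$ and $\zeta$ is a normalized coordinate on a sphere. The density of $\zeta$ is bounded below on $[-1,1]$.

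As $|\cos x|\le1-\frac12\sin^2x$, the conditional expectation of the $l$-th factor in (19) is at most $1-c\min(|A|^2/N,1)$. Multiply the $l$-th factor by the indicator of $\{|A_l|\ge|A|/2\}$, for every $l$. This changes (19) by at most $Ce^{-cN}$. Successive conditional expectations finish the proof. \done

\pf{Proof of the Proposition.} Let $\omega$ denote any quantity of size $O(\exp(-ck\log^{3/2}N))$. Multiplication by $N^{Ck}$ preserves this class. Put
\[
\Psi=\sum_{\beta\ \mathrm{sparse},\ 0<|\beta|\le D_0}a_\beta h_\beta,\qquad
\chi=\mu-(1+\Psi)\PP_0 .
\]
The signed measure $\chi$ annihilates every polynomial of degree at most $D_0$ that depends on at most $k$ entries. We claim that
\[
|\hat\chi(A)|\le\omega\qquad\text{for all sparse }A. \tag{20}
\]
If $|A|^2\le k\log^{3/2}N$, expand the exponential with remainder of order $D_0$. The number $D_0$ is even, and $\langle A,X\rangle^{D_0}$ has the same integral against $\mu$ and $(1+\Psi)\PP_0$. Hence
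\[
|\hat\chi(A)|\le\frac{2\,\|1+\Psi\|_2\,\|\langle A,X\rangle^{D_0}\|_2}{D_0!}
\le4\Bigl(\frac{C|A|^2}{D_0}\Bigr)^{D_0/2}\le\omega .
\]
For larger $|A|$, Lemma 4 bounds $\hat\mu(A)$ by $\omega$. The transform of $h_\beta\PP_0$ is $(\ii A)^\beta(\beta!)^{-1/2}e^{-|A|^2/2}$, and $\sum_\beta2^{-|\beta|}A^{2\beta}/\beta!=e^{|A|^2/2}$. By (12) and the Cauchy--Schwarz inequality, the transform of $(1+\Psi)\PP_0$ is at most $2e^{-|A|^2/4}$ in modulus. This proves (20).

We now change the law three times. First we cancel $\Psi$. By hypercontractivity \cite[Theorem 5.10]{Ja}, an element $F$ of the $D$-th chaos satisfies $\|F\|_s\le(s-1)^{D/2}\|F\|_2$ for $s\ge2$. With $s=\log N$, Lemma 3 gives $\|\Psi\|_s\le N^{-ck}$. Let $\Psi_1=\Psi\,\mathbf 1\{|\Psi|\le1/N\}$. Then $\|\Psi-\Psi_1\|_1\le N^{s-1}\|\Psi\|_s^s\le\omega$. The measure
\[
\mu+(N^{-1}-\Psi_1)\PP_0=(1+N^{-1})\PP_0+\chi+(\Psi-\Psi_1)\PP_0
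\]
is nonnegative, and its mass differs from $1+N^{-1}$ by at most $\omega$. Its normalization $\mu_1$ is within $2/N$ of $\mu$ in total variation. By (20), $|\hat\mu_1(A)-e^{-|A|^2/2}|\le\omega$ for sparse $A$.

Next we smooth. Let $h=N^{-B-2}$ and $Y=\sqrt{1-h^2}\,Y_1+hZ$, where $Y_1$ and $Z$ are independent with laws $\mu_1$ and $\PP_0$. By Fourier inversion, the joint density of any $k$ entries of $Y$ differs from the standard Gaussian density by at most $\omega h^{-k}$. The cube $[-N,N]^k$ has volume $(2N)^k$ and Gaussian mass at least $1-\omega$. So the two laws are within $\omega$ in total variation.

Finally we make the independence exact. Divide the real line into $q=\lceil N^{B+7}\rceil$ intervals of equal Gaussian mass, labelled by $\mathbb Z_q$. Let $\rho$ be the law of the array of labels of $Y$, and let $\rho_0$ be the uniform law on such arrays. Expand $d\rho/d\rho_0$ in the characters of $\mathbb Z_q^{Nm}$, and let $\psi$ be the part formed by the nontrivial characters that depend on at most $k$ positions. There are at most $(Nmq)^k$ of these, and each has coefficient at most $\omega$. Thus $\psi$ is real and $|\psi|\le1/N$. The probability measure
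\[
\rho'=\frac{\rho+(N^{-1}-\psi)\rho_0}{1+N^{-1}}
\]
is within $1/N$ of $\rho$, and its marginal on any $k$ positions is exactly uniform.

Draw the labels from $\rho'$. Given the labels, draw the entries of $X'$ independently, each from the Gaussian law conditioned on its interval. Then $X'$ is $k$-independent.

We can couple these matrices so that, with probability $1-O(1/N)$, we have $Y_1=X_t$, $|Y-Y_1|\le CNh$, and $X'$ has the same labels as $Y$. The intervals longer than $h$ have total Gaussian mass at most $(2N/h+2)/q+2e^{-N^2/2}=O(N^{-4})$. So with probability $1-O(N^{-2})$ no entry of $X'$ falls in one of them. On all these events $|X'-X_t|\le CNh\le N^{-B}$. \done

It remains to build deformations that move the spectrum near $\lambda$ as much as possible. Fix $\ep\in(0,1)$ and a compact interval in $(\lambda_-,\lambda_+)$ with $\lambda$ in its interior. Let $J$ be an integer with $N^\delta\le J\le N^{1-\delta}$ for some fixed $\delta>0$. On a translate $[b_-,b_+]$ of the interval, put
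\[
x=\frac{b_++b_-}2+\frac{b_+-b_-}2\cos\theta,\qquad T(x)=\cos J\theta .
\]
A translation by $O(1/J)$ makes $T(\lambda)$ equal to 0 or to 1, as we wish. Let $\xi_l$ be the point with $\theta=\pi l/J$, so that $T(\xi_l)=(-1)^l$. For $|u|\le1/2$ and $1\le l\le J$, the polynomial $T-u$ has one zero $y_l(u)$ in $(\xi_l,\xi_{l-1})$.

Near $b_\pm$ these zeros are too crowded to be matched by eigenvalues, so we discard some at each end. Take $J_+=\lceil\ep_1J\rceil$ with a small constant $\ep_1$, and let $J_-$ be the least integer such that
\[
\sum_{l>J-J_-}\frac1{\lambda-y_l(0)}\ge\sum_{l\le J_+}\frac1{y_l(0)-\lambda}. \tag{21}
\]
The indices in (21) are {\it discarded}, and the other $j=J-J_+-J_-$ are {\it retained}. If $\ep_1$ is small enough, every term in (21) lies between two positive constants independent of $\ep_1$. Then $J_-$ is of order $\ep_1J$, the two sides of (21) differ by $O(1)$, and we may assume
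\[
j\ge(1-\ep)J. \tag{22}
\]
Define
\[
q_u(x)=\prod_{l\ \mathrm{discarded}}\frac{x-y_l(u)}{\lambda-y_l(u)} .
\]
Since $y_l(u)-y_l(0)=O(1/J)$, the balance in (21) gives $q_u'(\lambda)=O(1)$ uniformly in $u$. For complex $z$ near $\lambda$ it follows that
\[
q_u'(z)/q_u(z)=O(1+J|z-\lambda|). \tag{23}
\]
On $K=[\xi_{J-J_-},\xi_{J_+}]$ the function $q_u$ is positive and log-concave, and $q_u(\lambda)=1$. The tangent to $\log q_u$ at $\lambda$ therefore gives a constant $C_0\ge1$ such that
\[
0<q_u\le C_0\quad\text{on }K. \tag{24}
\]

Put $u_0=1/(4C_0)$, and take the $L$ levels $u_r=u_0(1+r/L)/4$, $1\le r\le L$. On $K$ the derivative $dx/d\theta$ is bounded away from zero. So the $jL$ retained points $y_l(u_r)$ can be surrounded by disjoint intervals of length $c/(JL)$. Their distance from the points $\xi_l$ and $y_l(0)$ is at least $c/J$.

Let $\sigma=|X|^2/(Nm)$, and call $\tilde x_i=x_i/\sigma$ the normalized eigenvalues. For every fixed $c>0$, the event $|\sigma-1|\le cN^{-1}\log N$ is overwhelming under $\PP_0$. Let $\mathcal G$ be the event that each of our intervals contains at least $M=\lfloor c'N/(JL)\rfloor$ normalized eigenvalues. By (5), it is overwhelming if $c'$ is small.

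On $\mathcal G$, for $r\le L$ and $s\le M$, form a {\it group} by taking the $s$-th normalized eigenvalue from each of the $j$ intervals of level $u_r$. There are $LM\ge cN/J$ groups, and they are disjoint. For a group $(\tilde x_l)$ of level $u$, put
\[
P(x)=\frac{T(x)-u}{q_u(x)}\prod_{l\ \mathrm{retained}}\frac{x-\tilde x_l}{x-y_l(u)} . \tag{25}
\]
This is a polynomial of degree $j$ whose zeros form the group.

Suppose that $z\in\mathbb C$ is at distance at least $c/J$ from the retained $y_l(u)$. The sums of $|z-y_l(u)|^{-1}$ and of $|z-y_l(u)|^{-2}$ over retained $l$ are then $O(J\log J)$ and $O(J^2)$. Since $\tilde x_l-y_l(u)=O(1/(JL))$, we get
\[
P(z)=(1+o(1))\frac{T(z)-u}{q_u(z)},\qquad
\frac{P'(z)}{P(z)}=\frac{T'(z)}{T(z)-u}-\frac{q_u'(z)}{q_u(z)}+O(J/L), \tag{26}
\]
uniformly over the groups.

\head{Lemma 5.} {\it Assign to each group a number $v\in[-u_0,u_0]$ that depends measurably on the normalized eigenvalues only. On $\mathcal G$, let $X_t$ be obtained by keeping the singular vectors and replacing the eigenvalues $\sigma\tilde x_l$ of each group by $\sigma$ times the corresponding zeros of $P-tv$. Off $\mathcal G$, let $X_t=X$. This is a deformation of order $j$.}

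\pf{Proof.} By (24) and (26), $(-1)^lP(\xi_l)\ge2u_0$ at the $j+1$ points $\xi_l\in K$. So $P-tv$ has exactly one zero $\tilde x_l(t)$ in each retained interval $(\xi_l,\xi_{l-1})$. On that interval $|P(x)/(x-\tilde x_l)|$ is log-concave. It is at least $cJ$ at both ends, and hence throughout. Therefore $|\tilde x_l(t)-\tilde x_l|\le C|t|/J$. Since $b_-\ge c$, property (D2) follows.

The elementary symmetric functions of a group do not depend on $t$, except for the $j$-th, which is affine in $t$. In particular the sum of the eigenvalues is preserved. The construction uses only the normalized eigenvalues, so (D1) holds.

An invariant polynomial of degree $D$ is a symmetric polynomial of degree at most $D/2$ in the $x_i$. Express it through the elementary symmetric functions of the groups and the unused eigenvalues. Each monomial has at most $D/(2j)$ factors that depend on $t$. This is (D3). \done

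Below we use that, by Weyl's inequality and (6), the matrices $X_t$ and $X'$ of the Proposition give eigenvalues that differ by at most $N^{-B}$, with probability $1-O(1/N)$.

\pf{Proof of Theorem 3.} The upper bound is Lemma 2. For the example take $J=2k$ and $\ep=1/2$, so that $j\ge k$ by (22). Arrange that $T(\lambda)=0$. Then $\lambda$ is one of the points $y_l(0)$, and (26) gives $P(\lambda)=-(1+o(1))u$ for a group of level $u\le u_0/2$.

We may thus choose $v=P(\lambda)$ in Lemma 5. At $t=1$ every group contains $\lambda$. On $\mathcal G$, the matrix $N^{-1}X_1X_1^T$ has the eigenvalue $\sigma\lambda$ with multiplicity at least $cN/k$. Apply the first case of the Proposition, with $t=1$ and with $B+1$ in place of $B$. \done

\pf{Proof of the lower bounds in Theorems 1 and 2.} Let $N^\alpha\le J\le N^\alpha L$, and arrange that $T(\lambda)=1$. Choose $v=u_0$ for every group, and let $t$ be uniform on $[-1,1]$. Put
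\[
w_1=\sqrt{(b_+-\lambda)(\lambda-b_-)},\qquad\Lambda=J\eta/w_1\ge c .
\]
We work on the overwhelming event where $\mathcal G$ holds and $|\sigma-1|\le N^{-1}\log N$. There $z=(\lambda+\ii\eta)/\sigma$ equals $\lambda+\ii\eta+o(1/J)$. Since $\theta'(\lambda)=-1/w_1$ and $J\eta^2\to0$, we have $J\theta(z)=-\ii\Lambda+o(1)$ modulo $2\pi$. By (23) and (26),
\[
P(z)=(1+o(1))(\cosh\Lambda-u),\qquad
P'(z)=-(1+o(1))\,\ii Jw_1^{-1}\sinh\Lambda .
\]
For each group, $\sum_l(\tilde x_l(t)-z)^{-1}=-P'(z)/(P(z)-tu_0)$. Also $|u+tu_0|\le3/8$. Therefore
\[
\frac d{dt}\I\sum_l\frac1{\tilde x_l(t)-z}
=(1+o(1))\frac{u_0J\sinh\Lambda}{w_1(\cosh\Lambda-u-tu_0)^2}\ge cJe^{-\Lambda}.
\]
Sum over the at least $cN/J$ groups and divide by $\sigma N$. The value of (1) at $X_t$ is then seen to increase with $t$ at a rate of at least $ce^{-\Lambda}$.

Suppose that $4j\ge(1+\ep)k$, and let $X'$ be given by the second case of the Proposition with $B=4$. With probability $1-O(1/N)$, the values of (1) at $X'$ and $X_t$ differ by at most $N^{-2}$. Since $t$ is uniform and independent of $X$, the ensemble $X'$ satisfies
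\[
\sup_{a\in\mathbb R}\PP\bigl(|R_N^{(\alpha)}(\lambda)-a|\le h\bigr)\le Ce^{\Lambda}(h+N^{-2})+O(1/N),\qquad h>0 . \tag{27}
\]

In Theorem 1, suppose that $k_N\le K_0N^\alpha$ along a subsequence, with $K_0\ge1$. Along it take $J=k=\lceil K_0N^\alpha\rceil$ and $\ep=1/2$, so that $4j\ge2k$. For the other $N$ take the Wishart ensemble. These ensembles are $k_N$-independent. As $\Lambda$ is bounded, (27) with a small fixed $h$ excludes convergence in probability to a constant.

In Theorem 2(b), denote the given exponent by $\ep_0$. Take a small $\ep$, choose the interval so that $w_1\ge(1-\ep)w(\lambda)$, and put
\[
k=k_N,\qquad J=\Bigl\lceil\frac{(1+\ep)k}{4(1-\ep)}\Bigr\rceil .
\]
Then $4j\ge(1+\ep)k$ by (22). By (4), if $\ep$ is small enough,
\[
\Lambda\le\frac{1+\ep}{(1-\ep)^2}(\kappa+o(1))\log N\le\bigl(\kappa+\tfrac12\min(\ep_0,1)\bigr)\log N .
\]
For every fixed $K_0$, the right-hand side of (27) with $h=K_0N^{-\kappa-\ep_0}$ tends to zero. Taking $a=\E R_N$ shows that $N^{\kappa+\ep_0}|R_N-\E R_N|\to\infty$ in probability. When $\kappa<1-\alpha$, the choice $\ep_0=1-\alpha-\kappa$ gives the last assertion of Theorem 2. \done

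\end{document}
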